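# On the Iteration Complexity of Adversarial Training with Surrogate Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing, Song and Cheng (2021) smooth the attack in adversarial training with a parameter $\xi$, train for about $1/\xi$ iterations, and argue that $\mathcal L_\infty$ attacks are hard because they force $\xi=o(1/d)$. We determine how far any choice of learning rates can improve on this, in their Gaussian linear model under $\mathcal L_\infty$ attacks of strength $\epsilon$. With population gradients and $\xi\le d^{-6}$, the optimal number of iterations for a fixed accuracy is $\Theta(\min\{\log(1/\xi),\epsilon^2d\})$. The lower bound holds on one isotropic instance for all schedules at once, even those that know the optimum, provided the adversarial training loss stays below a small multiple of $(\epsilon^2d)^2$. With one more logarithmic factor, the upper bound extends to every well-conditioned covariance and to $O(\epsilon^{-2}\log d)$ samples. Without smoothing, the optimal count for excess risk $\delta\ge1/(\epsilon^2d)$ is $\Theta(\epsilon^2d/\sqrt\delta)$. On the same data, the surrogate attack thus reduces the training time from linear to polylogarithmic in $d$.

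## 1 INTRODUCTION

Adversarial training alternates between attacking the current model and taking a gradient step on the attacked data (Madry et al., 2018). Its loss is not smooth, even in linear regression. Xing, Song and Cheng (2021), XSC below, address this with a surrogate attack indexed by $\xi>0$. Their guarantee for $\mathcal L_2$ attacks uses a learning rate proportional to $\xi$ and about $1/\xi$ iterations. For $\mathcal L_\infty$ attacks they argue informally that $\xi=o(1/d)$ is necessary, so that training is slower. We ask what a small $\xi$ really costs, and what is lost by taking $\xi=0$.

The data are $n$ independent samples from
$$y=\theta_0^\top x+\varepsilon,\qquad x\sim N(0,\Sigma),\qquad \varepsilon\sim N(0,\sigma^2)\text{ independent of }x.$$
Write $\rho^2=\|\theta-\theta_0\|_\Sigma^2+\sigma^2$, $M=\epsilon\|\theta\|_1$ and $c_0=\sqrt{2/\pi}$. The adversarial risk of $\theta\in\mathbb R^d$ is
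$$R(\theta)=\mathbb E\max_{\|A\|_\infty\le\epsilon}\big((x+A)^\top\theta-y\big)^2=\rho^2+2c_0\rho M+M^2,$$
with minimizer $\theta^*$ and minimum $R^*$. We study the algorithm of XSC, allowing both of its parameters to change over time, as they do in XSC's experiments.

> **Algorithm 1.** Let $\psi(u)=u/(1+|u|)$. Start from $\theta=\theta^{(0)}$. For $t=0,\dots,T-1$:
>
> 1. Compute $r_i=x_i^\top\theta-y_i$ and the attacks $A_{ij}=\epsilon\,\psi(2r_i\theta_j/\xi_t)$. If $\xi_t=0$, use the exact attack $A_i=\epsilon\,\mathrm{sgn}(r_i)\,\mathrm{sgn}(\theta)$, where each $\mathrm{sgn}(0)$ is an arbitrary element of $\{-1,1\}$.
> 2. With $\tilde r_i=r_i+A_i^\top\theta$, update $\theta\leftarrow\theta-\frac{2\eta_t}{n}\sum_i\tilde r_i(x_i+A_i)$.

The case $n=\infty$ means that averages are replaced by expectations. A **$\xi$-run** is any trajectory with $\eta_t\ge0$ and $0\le\xi_t\le\xi$. Its schedule may depend on anything, including $\theta^*$. Put
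$$D=\epsilon^2d.$$
A run is **stable** if $\epsilon\|\theta^{(t)}\|_1\le c_*D$ for all $t$, where $c_*$ is an absolute constant fixed in Appendix B. This holds whenever the adversarial training loss stays below $c_*^2D^2$. Since the null model has loss of order one, stable runs may have very large loss spikes.

Three lines of earlier work are relevant. The first studies the statistical properties of adversarially robust linear estimators, without counting iterations (Javanmard et al., 2020; Xing, Zhang and Cheng, 2021; Ribeiro et al., 2023; Xie and Huo, 2024).

The second concerns optimization. Liu et al. (2020) and Kanai et al. (2021) analyze the non-smoothness of adversarial losses. Ribeiro et al. (2025) record the generic $O(T^{-1/2})$ guarantee for training with exact attacks and design faster solvers by reformulating the problem. Sabelli (2026) derives high-dimensional dynamics under $\mathcal L_2$ attacks. Feng and Paudice (2026) exhibit obstructions for constant step sizes in $\mathcal L_\infty$ adversarial logistic regression.

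The third gives lower bounds for gradient descent with predetermined schedules, using a hard function built for the schedule (Harvey et al., 2019; Kornowski and Shamir, 2026; Ma and Chen, 2026). Here one regression problem must defeat every schedule, including those chosen afterwards.

We make three contributions.

First, we prove that $\Omega(\min\{\log(1/\xi),D\})$ iterations are necessary (Section 2.1).

Second, we give a cyclic schedule that attains the $\log(1/\xi)$ term. It requires only that $\xi$ be a small multiple of $\epsilon$, so $\xi=o(1/d)$ is unnecessary. With one more logarithmic factor it also works when $n\ll d$ (Section 2.2).

Third, for the exact attack we find the optimal rate $D/\sqrt\delta$ jointly in dimension, attack strength and accuracy. The lower bound survives the addition of a LASSO penalty (Section 3).

Some ingredients of the upper bounds are classical. Geometrically decaying subgradient steps appear in Goffin (1977), periodic truncation in Langford et al. (2009), and alternating long and short steps in Oymak (2021) and Kelner et al. (2022). Explicit thresholding is known to make sparse regression fast (Agarwal et al., 2012). Algorithm 1 has no thresholding step, and our lower bounds concern this algorithm rather than all solvers.

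Throughout, $\sigma$ and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, $\|\theta_0\|\le\kappa$, $\epsilon\le1$, and $D$ exceeds a large constant. The norm $\|\cdot\|$ is Euclidean. Constants $c,C>0$ depend only on $\kappa$ and may change between occurrences. The upper bounds hold from any start with $\|\theta^{(0)}\|\le\kappa$.

## 2 SURROGATE ATTACK ASYMPTOTICS

### 2.1 The cost of a small smoothing parameter

All our lower bounds use the following sparse model.

**Example 1.** For an integer $s\ge1$, let $\Sigma=I$, $\sigma=1/2$ and $\epsilon=s^{-1/2}$. The first $s$ coordinates of $\theta_0$ equal $s^{-1/2}$ and the others are zero.

**Theorem 1.** *In Example 1, let $n=\infty$, $\theta^{(0)}\sim N(0,d^{-2}I)$ and $0<\xi\le d^{-6}$. With probability at least $1-e^{-cd}$, every stable $\xi$-run with $R(\theta^{(T)})-R^*\le c$ satisfies*
$$T\ge c\min\{\log(1/\xi),\,D\}.$$

The proof is in Appendix B and has two parts. The attack moves all coordinates much larger than $\xi$ by the same amount, including those that should be zero. A long step therefore inflates $\|\theta\|_1$, and a potential function shows that undoing this inflation cancels the progress made. The only escape is to make many irrelevant coordinates tiny. A counting argument shows that each step gains only a bounded number of bits toward that goal.

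### 2.2 Improving the iteration count using cyclic learning rates

Fix an accuracy $\delta$ and let $K=\lceil8\log(d/\xi)\rceil$. A **cool-down of depth $b$** consists of $K$ exact-attack steps with learning rates
$$\eta=\frac{(3/4)^lb}{2\epsilon p},\qquad l=0,\dots,K-1,$$
where $p=\frac2n\sum_i|\tilde r_i|$ is evaluated at the current iterate. Set
$$J=\lceil C\delta^{-2}\rceil,\qquad \eta_0=\frac{\delta^3}{J\Gamma},\qquad b_0=\delta\eta_0\epsilon,$$
with $\Gamma$ specified below.

A **cycle** is one step with smoothing $\xi$ and learning rate $\eta_0/\max\{1,L\}$, where $L=\frac1n\sum_i\tilde r_i^2$, followed by a cool-down of depth $b_0$. A **block** is a cool-down of depth $Jb_0$ followed by $J$ cycles. We repeat blocks, stop at the start of a suitable cycle, and finish with a cool-down of depth $\delta^2\epsilon$.

**Theorem 2.** *Let $0<\delta\le c$, $0<\xi\le\delta^3\epsilon$ and $n\ge C\epsilon^{-2}\delta^{-6}\log d$. With probability at least $1-2/d$, the schedule with $\Gamma=K$ gives a stable $\xi$-run such that*
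$$R(\theta^{(T)})-R^*\le C\delta,\qquad T\le C\delta^{-6}\log^2(d/\xi).$$
*If $n=\infty$ and the absolute row sums of $\Sigma$ are at most $\kappa$, then $\Gamma=1$ gives $T\le C\delta^{-6}\log(d/\xi)$.*

The proof is in Appendix C. It needs neither sparsity of $\theta_0$ nor a penalty. The risk bound also holds if the stopping cycle is chosen by minimizing the observable quantity $L+\delta M/4$.

Combining Theorems 1 and 2 with Theorem 5 below, and rescaling $\delta$, gives the optimal dependence on $\xi$.

**Corollary 3.** *Fix a sufficiently small $\delta>0$ and let $D$ be large in terms of $\delta$. In the setting of Theorem 1, with probability at least $1-e^{-cd}$, the shortest stable $\xi$-run that reaches excess risk $\delta$ has length*
$$\Theta_\delta\big(\min\{\log(1/\xi),\ \epsilon^2d\}\big).$$

Thus smoothing improves the order of the iteration count exactly when $\xi=e^{-o(\epsilon^2d)}$.

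**Remark 1.** Theorem 1 needs a perturbed start. If $n=\infty$, $\theta^{(0)}=0$ and all $\xi_t>0$, the irrelevant coordinates of Example 1 never move.

## 3 EXACT ATTACK ASYMPTOTICS

For $\xi=0$ we can also determine the dependence on the accuracy, and the lower bound holds for finite samples.

**Theorem 4.** *In Example 1, let $0<\delta\le c$. Assume either that $s=1$ and $n\ge C\delta^{-2}\log d$, or that $n\ge C\delta^{-2}s^2d$. With probability at least $1-1/d$, every stable $0$-run with $\|\theta^{(0)}\|_\infty\le c\epsilon$ and $R(\theta^{(T)})-R^*\le\delta$ satisfies*
$$T\ge cD/\sqrt\delta.$$
*The same holds if LASSO subgradients $\lambda_t\,\mathrm{sgn}(\theta^{(t)})$, with arbitrary $\lambda_t\ge0$, are added to the gradients.*

**Theorem 5.** *Let $1/D\le\delta\le c$ and $n\ge C\epsilon^{-2}\delta^{-2}\log d$. For every model satisfying the standing assumptions, with probability at least $1-1/d$ there is a stable $0$-run with non-increasing learning rates such that*
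$$R(\theta^{(T)})-R^*\le C\delta,\qquad T\le CD/\sqrt\delta.$$

The proofs are in Appendices B and D. The switching times in Theorem 5 may depend on the model, as Theorem 4 allows. For comparison, the standard theory for strongly convex functions with subgradients of size $\sqrt D$ gives $D/\delta$ iterations.

**Remark 2.** Take $s=1$, a fixed small $\delta$ and $n$ of order $\log d$. Every stable run with the exact attack needs $\Omega(d)$ iterations, although there is only one relevant feature. On the same sample, Theorem 2 needs $O(\log^2d)$ iterations, whether $\xi$ is a small constant or $\xi=d^{-2}$.

**Remark 3.** The stability threshold in Theorem 4 has the right order. If $c_*$ is replaced by $2$, there is a run that reaches $\theta^*$ in two steps. See the end of Appendix B.

## 4 CONCLUSION AND FUTURE WORKS

Under $\mathcal L_\infty$ attacks, a small smoothing parameter costs $\log(1/\xi)$ iterations rather than $1/\xi$. This cost saturates at $\epsilon^2d$, the price of using no smoothing.

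Several questions remain. Our lower bound for $\xi>0$ is proved only for population gradients, and the finite-sample upper bound has an extra logarithm. The powers of $\delta$ in Theorem 2 are not optimized. We also do not treat momentum or neural networks.

---

Appendix A collects common estimates. Appendix B proves Theorems 1 and 4, Appendix C proves Theorem 2, and Appendix D proves Theorem 5.

## A Preliminary estimates

Let $P_n$ denote the sample average and $\mathbf e_j$ the $j$th basis vector. A superscript $+$ marks a value after one step. Soft thresholding is $S_t(u)=\mathrm{sgn}(u)(|u|-t)_+$, applied coordinatewise, where $t$ may be a vector.

**The update.** Let $g=2P_n[\tilde rx]$, $p=2P_n|\tilde r|$ and $L=P_n\tilde r^2$. When $p>0$, put $z=2P_n[\tilde rA]/(\epsilon p)\in[-1,1]^d$, $G=g/(\epsilon p)$ and $h=\eta p$. Then
$$\theta^+=\theta-\eta(g+\epsilon pz)=\theta-\epsilon h(z+G).\tag{1}$$
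For the exact attack, $z=\mathrm{sgn}(\theta)$. If also $n=\infty$, then $\mathbb E[x\mid r]=\Sigma(\theta-\theta_0)r/\rho^2$ gives
$$G=\frac{\Sigma(\theta-\theta_0)}{\epsilon\Lambda},\qquad \Lambda=\Lambda(\rho,M):=\rho\,\frac{c_0\rho+M}{\rho+c_0M}\ge c_0\rho.\tag{2}$$

**The risk.** For $M'\ge0$ define
$$F(\theta,M')=(1-c_0)(\rho^2+M'^2)+c_0(\rho+M')^2,\qquad \widehat F(\theta,M')=P_n(|r|+M')^2.$$
Both are jointly convex. We have $R(\theta)=F(\theta,M)$, and the training loss is $\widehat R(\theta)=\widehat F(\theta,M)$.

Let $(g^*,p^*)=\nabla F(\theta^*,M^*)$. Optimality gives $g^*+\epsilon p^*z^*=0$ for some $z^*\in\partial\|\theta^*\|_1$. Since $R^*\le R(0)$, we have $\|\theta^*\|+M^*\le C$ and $c\le p^*\le C$. Write
$$\Delta=\theta-\theta^*,\quad \mu=M-M^*,\quad H^2=\|\Delta\|^2+\mu^2,\quad B(\theta)=\|\theta\|_1-\langle z^*,\theta\rangle\ge0.$$
Then $\langle g^*,\Delta\rangle+p^*\mu=\epsilon p^*B(\theta)$, and
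$$cH^2\le R(\theta)-R^*-\epsilon p^*B(\theta)\le CH^2.\tag{3}$$
The lower bound is strong convexity of $F$. The upper bound follows by expanding $F$ and using
$$0\le\rho(\theta+v)-\rho(\theta)-\langle\nabla\rho(\theta),v\rangle\le\|v\|_\Sigma^2/(2\rho(\theta)).\tag{4}$$

**Lemma 1.** *Let $\gamma=C\sqrt{\log d/(n\epsilon^2)}$ and assume $\gamma\le c$. With probability at least $1-1/d$, the following hold for all $\theta$ and $M'\ge0$:*
$$\big|P_n|r|-c_0\rho\big|+\big|(P_nr^2)^{1/2}-\rho\big|\le\min\{\gamma(\rho+M),\,C\rho\sqrt{d/n}\},\tag{5}$$
$$|\widehat F(\theta,M')-F(\theta,M')|\le C\gamma(\rho+M)(\rho+M'+\gamma M).\tag{6}$$
*For every attack,*
$$g=g'+g'',\qquad\|g'\|\le C\sqrt L,\qquad\|g''\|_\infty\le2\gamma\epsilon\sqrt L.\tag{7}$$
*For the exact attack, $p\ge\rho+M$, $\sqrt L\le2(\rho+M)$, and*
$$G=G'+G'',\qquad\|G'\|\le C/\epsilon,\qquad\|G''\|_\infty\le1/8.\tag{8}$$

*Proof.* We use the general matrix deviation inequality (Vershynin, 2018, Theorem 11.1.5). If $\mathbf Z$ is a standard Gaussian matrix, $\mathbf g$ is a standard Gaussian vector, and $f$ is a norm with $f\le b\|\cdot\|$, then for every bounded set $\mathcal T$,
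$$\mathbb E\sup_{v\in\mathcal T}|f(\mathbf Zv)-\mathbb Ef(\mathbf Zv)|\le Cb\,\mathbb E\sup_{v\in\mathcal T}|\langle\mathbf g,v\rangle|.$$
The vector $(x_i^\top\theta-ty_i)_i$ equals $\mathbf Zv$ with $v=(\Sigma^{1/2}(\theta-t\theta_0),-t\sigma)$. Take $f=\|\cdot\|_1/n$ and $f=\|\cdot\|/\sqrt n$. Their means are $c_0\|v\|$ and $(1+O(n^{-1/2}))\|v\|$.

Let $|t|\le1$. The right side is at most $C\sqrt{\log d/(n\epsilon^2)}$ when $\theta$ ranges over $\|\theta\|+M\le1$, and at most $C\sqrt{d/n}$ when it ranges over $\|\theta\|\le1$. Each supremum is $C/\sqrt n$-Lipschitz in $\mathbf Z$, so Gaussian concentration gives the same bounds with probability $1-1/d$. Homogeneity and $\rho\asymp1+\|\theta\|$ yield (5), which implies (6).

Taking $t=0$ gives $(P_n(x^\top\theta)^2)^{1/2}\le C\|\theta\|+\gamma\epsilon\|\theta\|_1$ for all $\theta$. By Cauchy–Schwarz, $\langle g,v\rangle\le2\sqrt L(C\|v\|+\gamma\epsilon\|v\|_1)$ for all $v\in\mathbb R^d$. The right side is the support function of the sum of a ball and a cube, which proves (7). The last assertions follow from (5), (7) and $|\tilde r|=|r|+M$. ∎

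We work on this event from now on. When $n=\infty$, the estimates hold with $\gamma=0$.

## B Proofs for the lower bounds

This appendix concerns Example 1. For $w\in[0,1/2]$ let
$$\rho_0(w)=\sqrt{(1-w)^2+1/4},\qquad \ell(w)=\Lambda(\rho_0(w),w).$$
Direct differentiation gives
$$\partial_\rho\Lambda=c_0\frac{\rho^2+2c_0\rho M+M^2}{(\rho+c_0M)^2}\ge c_0,\qquad\partial_M\Lambda=\frac{(1-c_0^2)\rho^2}{(\rho+c_0M)^2}.\tag{9}$$
Hence $\ell'\le-c_0/\sqrt2+1-c_0^2<0$. Also $\ell(0)=c_0\sqrt5/2<1$ and $\ell(1/2)\ge c_0/\sqrt2>1/2$. So $\ell(w^*)=1-w^*$ for some absolute constant $w^*\in(0,1/2)$. By (2), $\theta^*=w^*\theta_0$, and $z^*$ is the indicator of the first $s$ coordinates.

The derivative of the convex function $w\mapsto R(w\theta_0)$ is a positive multiple of $\ell(w)-(1-w)$. Together with $\ell'<0$, this shows
$$\ell(w)\ge1-\max\{w,w^*\}\qquad(0\le w\le1/2).\tag{10}$$
Fix $c_*=\min\{w^*/64,\,1/2-w^*\}$ and write $\omega_j=\theta_j/\epsilon$.

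**Lemma 2.** *Let $0<\delta\le c$ and $\zeta=\sqrt\delta$. Consider a stable sequence of steps $\theta^+=\theta-\epsilon h(z+G)$, with $h\ge0$ and $z\in[-1,1]^d$, starting from $\max_{j\le s}\omega_j\le w^*/2$. Suppose that every step satisfies:*

*(i) $d/2\le\sum_{j>s}|z_j+G_j|\le2d$;*

*(ii) for $j\le s$, $-G_j\le\max\{0.9,\,(1-\omega_j)/\Lambda+\zeta\}$, and $z_j\ge1-\zeta$ whenever $\omega_j\ge w^*/4$.*

*Then $R(\theta^{(T)})-R^*\le\delta$ implies $T\ge cD/\sqrt\delta$.*

*Proof.* Define
$$U=\epsilon\sum_{j>s}|\theta_j|,\qquad W=\max\Big\{\frac{w^*}2,\max_{j\le s}\omega_j\Big\},\qquad a=w^*-W.$$
Let $\Phi$ be the even function with $\Phi(0)=0$ and $\Phi'(u)=\min\{u,1\}$ for $u\ge0$.

**Irrelevant coordinates.** Let $Y=\epsilon\sum_{j>s}|\theta_j^+-\theta_j|$. By (i), stability and the triangle inequality,
$$hD/2\le Y\le2hD,\qquad U^+\ge|U-Y|,\qquad h\le2(U+U^+)/D\le4c_*.\tag{11}$$
For $u\ge0$ we have $2\Phi'(U)+\Phi'(u-U)\ge\Phi'(u)$. This follows from subadditivity when $u\ge U$ and from monotonicity when $u<U$. Integrating over $[0,Y]$ gives
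$$2Y\Phi'(U)\ge\Phi(Y)+\Phi(U)-\Phi(U^+).\tag{12}$$

**Relevant coordinates.** Suppose $W\le1/2$, and let $w$ be the positive part of $s^{-1}\sum_{j\le s}\omega_j$. Then $w\le W$, $\rho\ge\rho_0(w)$ and $M\ge w+U$. By (9) and (10), for an absolute constant $c_1\in(0,1/5)$,
$$\Lambda\ge\Lambda_0:=1-\max\{W,w^*\}+c_1\Phi'(U)\in[1/2,2].$$
If $\omega_j<w^*/4$, then (ii) and (11) give
$$\omega_j^+\le\omega_j+h\big(1+2(1-\omega_j)+\zeta\big)\le w^*/4+4h\le w^*/2.$$
Otherwise,
$$\omega_j^+\le\omega_j+h\max\{\zeta-0.1,\ (1-\omega_j)/\Lambda_0-1+2\zeta\}.$$
The right side increases in $\omega_j$, so we may replace $\omega_j$ by $W$. Moreover,
$$\frac{1-W}{\Lambda_0}-1=\frac{\max\{a,0\}-c_1\Phi'(U)}{\Lambda_0}\le2\max\{a,0\}-\frac{c_1}2\Phi'(U).$$
Combining the two cases,
$$a^+\ge\min\Big\{\frac{w^*}2,\ a-2h(\max\{a,0\}+\zeta)+\frac{c_1}2h\Phi'(U)\Big\}.\tag{13}$$

**The potential.** Let $c_2=c_1/8$ and
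$$Z=a+c_2\Phi(U)/D.$$
Initially $Z\ge w^*/2$. Suppose $Z\ge\zeta$ at some step. Stability then gives $W\le w^*+c_*\le1/2$, so (13) applies. By (11) and (12),
$$Z^+\ge\min\{w^*/2,\ Z-4hZ+c_2\Phi(Y)/D\}.$$
In particular $Z^+\ge\min\{w^*/2,Z/2\}>0$. If $Z\le c_2/8$, then also
$$4hZ-\frac{c_2\Phi(Y)}D\le\frac1D\sup_{Y\ge0}\{8YZ-c_2\Phi(Y)\}=\frac{32Z^2}{c_2D}.$$
With $Z_0=\min\{w^*/2,c_2/16\}$, it follows in either case that
$$\frac1{Z^+}\le\max\Big\{\frac1{Z_0},\ \frac1Z+\frac{64}{c_2D}\Big\}.\tag{14}$$

Finally, $\|\Delta\|\ge\max\{a,0\}$ and $\epsilon B(\theta)\ge U$. By (3), excess risk at most $\delta$ implies $Z\le C_1\sqrt\delta$ for some constant $C_1\ge1$. At the first time $t\le T$ when this inequality holds, (14) gives
$$\frac1{C_1\sqrt\delta}\le\frac1{Z_0}+\frac{64t}{c_2D}.$$
This proves the lemma for small $\delta$. ∎

*Proof of Theorem 1.* We apply Lemma 2 with a small absolute constant $\delta$. Its initial condition holds with probability at least $1-e^{-cd}$.

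**The population step.** For $u>0$ we have $1-\psi(u)\le u^{-1/2}$. By Cauchy–Schwarz, any step with $\xi_t\le\xi$ therefore satisfies
$$0\le|r|+M-|\tilde r|\le\sqrt{\xi dM/|r|}.$$
The variable $\tilde r$ is a function of $r\sim N(0,\rho^2)$ with the same sign as $r$, and $\rho\ge1/2$. Hence
$$\mathbb E|\tilde r|=(c_0\rho+M)\big(1+O(\sqrt{\xi d})\big),\qquad\mathbb E[r\tilde r]=\rho(\rho+c_0M)\big(1+O(\sqrt{\xi d})\big).$$
Using $\mathbb E[x\mid r]$ as in (2), and the bound on $1-\psi$ once more, we obtain
$$G=\big(1+O(\sqrt{\xi d})\big)\frac{\theta-\theta_0}{\epsilon\Lambda},\qquad|z_j-\mathrm{sgn}(\theta_j)|\le C\sqrt{\xi/|\theta_j|}.\tag{15}$$
The factor in the first formula is a scalar. Since $\|\theta-\theta_0\|\le\Lambda/c_0$ and $\xi\le d^{-6}$, condition (ii) holds. Also $\|G\|_1\le2\sqrt d/\epsilon\le d/4$.

Put $\alpha=\xi^{1/3}$ and $m=\lceil d/16\rceil$. Call a coordinate $j>s$ *settled* from the first time $t_j$ at which $|\theta_j|\le\alpha$. Before that time, $|z_j-\mathrm{sgn}(\theta_j)|\le C\alpha$.

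While fewer than $m$ coordinates are settled, $\sum_{j>s}|z_j|\ge3d/4$, because $s=d/D$. Thus (i) holds, and (11) gives $h\le4c_*$. By (15), such a step has the form
$$\theta_j^+=(1-h')\theta_j-\epsilon hz_j\qquad(j>s),\tag{16}$$
where $0\le h'\le3h\le1/2$ does not depend on $j$.

**Counting sign histories.** Let
$$T_0=\big\lfloor\min\{m/2,\ \log(1/\xi)/40\}\big\rfloor.$$
Suppose some stable $\xi$-run settles $m$ coordinates by time $T_0$. Stop it at the first such time, and let $\mathcal J$ be a set of $m$ settled coordinates. With $\Pi_l=\prod_{i<l}(1-h_i')\ge2^{-l}$, unrolling (16) gives
$$\Big|\theta_j^{(0)}-\sum_{l<t_j}\mathrm{sgn}(\theta_j^{(l)})\frac{\epsilon h_l}{\Pi_{l+1}}\Big|\le C2^{T_0}\alpha\qquad(j\in\mathcal J).$$
So $\theta^{(0)}_{\mathcal J}$ lies within distance $C2^{T_0}\alpha\sqrt m$ of the column space of some matrix in $\{0,\pm1\}^{m\times T_0}$. This event makes no reference to the schedule.

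Each such space has codimension $k\ge m/2$. A standard Gaussian vector in $\mathbb R^k$ has norm at most $u\sqrt m$ with probability at most $(Cu)^k$. The coordinates of $\theta^{(0)}$ have standard deviation $1/d$, and $d\alpha\le\xi^{1/6}$. A union bound over $\mathcal J$ and the matrix bounds the probability by
$$2^d\,3^{mT_0}\big(C2^{T_0}\xi^{1/6}\big)^{m/2}\le\big(C\,18^{T_0}\xi^{1/6}\big)^{m/2}\le\big(C\xi^{1/12}\big)^{m/2}\le e^{-cd}.$$
Outside this event, every stable $\xi$-run of length $T\le T_0$ satisfies the hypotheses of Lemma 2. A successful run therefore has $T>T_0$ or $T\ge cD$. Since $d\ge D$, the theorem follows. ∎

*Proof of Theorem 4.* We verify the hypotheses of Lemma 2. Here $z=\mathrm{sgn}(\theta)$. By (8), $\|G\|_1\le Cd/\sqrt D+d/8\le d/4$, which gives (i). For (ii) there are two cases.

First suppose that $n\ge C\delta^{-2}s^2d$, or that $s=1$ and $M\le100\rho$. Fix $j\le s$. At the points $\theta+t\rho\mathbf e_j$ with $|t|\le1$, the error in (5) is at most $\gamma'\rho$. Here $\gamma'=c\delta/s$, and $c$ can be made as small as we wish by enlarging the constant in the sample size.

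Each component of a subgradient of a convex function lies between the backward and forward difference quotients. Apply this to $P_n|r|$ and $(P_nr^2)^{1/2}$ with $t=\pm\sqrt{\gamma'}$, and use (4). We obtain
$$P_n[\mathrm{sgn}(r)x^\top\mathbf e_j]=c_0\partial_j\rho+O(\sqrt{\gamma'}),\qquad P_n[r\,x^\top\mathbf e_j]=\rho\,\partial_j\rho+O(\rho\sqrt{\gamma'}).$$
Also $p/2=c_0\rho+M+O(\gamma'\rho)$ and $\partial_j\rho=\epsilon(\omega_j-1)/\rho$. Hence
$$G_j=(\omega_j-1)/\Lambda+O(\sqrt{s\gamma'}),$$
and the error is at most $\sqrt\delta$.

In the remaining case, $s=1$ and $M>100\rho$. Applying (5) at $t\mathbf e_1$ and letting $t\to\infty$ gives $P_n|x^\top\mathbf e_1|\le c_0+2\gamma$ and $(P_n(x^\top\mathbf e_1)^2)^{1/2}\le1+2\gamma$. Since $p\ge2M$,
$$|G_1|\le(1+2\gamma)(0.01+2\gamma)+c_0+2\gamma\le0.9.$$
Thus (ii) holds in both cases.

A LASSO subgradient changes $h$ and multiplies $G$ by $\epsilon p/(\epsilon p+\lambda_t)\in(0,1]$. This preserves (ii) and the bound on $\|G\|_1$, hence also (i). ∎

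*Proof of Remark 3.* Let $s=1$, $n=\infty$ and $\theta^{(0)}=0$, and break the initial ties by $z=-\mathbf 1$. Then $\theta^{(1)}=h(\mathbf 1+\mathbf e_1/\ell(0))$. Let $\Lambda$ be evaluated at $\theta^{(1)}$ and put $\vartheta=h/(h+\Lambda)$. A second step with parameter $\vartheta\Lambda$ in place of $h$ gives
$$\theta^{(2)}=\big[(1-\vartheta)h/\ell(0)+\vartheta\big]\mathbf e_1.$$
The bracket is continuous in $h$, vanishes at $h=0$ and exceeds $1$ at $h=1$. Some $h<1$ therefore gives $\theta^{(2)}=\theta^*$, with $M\le d+2\le2D$ throughout. ∎

## C Proof for the cyclic schedule

The next lemma shows that a cool-down acts as soft thresholding and leaves nearly all thresholded coordinates far below $\xi$.

**Lemma 3.** *A cool-down of depth $b\le c\epsilon$ maps $\theta$ to $S_t(\theta)+e$, where*
$$t\in[b,3b]^d,\qquad\|e\|+\epsilon\|e\|_1\le Cb/\epsilon.$$
*During the cool-down, $M$ exceeds its initial value by at most $CDb/\epsilon$. All but $CK/\epsilon^2$ of the coordinates with $|\theta_j|\le b$ end with absolute value at most $b\xi^2/d^2$. If $n=\infty$ and the absolute row sums of $\Sigma$ are at most $\kappa$, the number of exceptions is at most $C(1+\|\theta\|^2)/\epsilon^2$.*

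*Proof.* Let $\tau_l=(3/4)^lb/2$, so that $\sum_l\tau_l\le2b$. Write the iterates as $\theta^{[l]}$. By (1),
$$\theta^{[l+1]}=\theta^{[l]}-\tau_l\big(\mathrm{sgn}(\theta^{[l]})+G^{[l]}\big).$$
Split $G^{[l]}$ into $S_{1/2}(G^{[l]})$ and a vector $q\in[-1/2,1/2]^d$, and first omit the former part.

A coordinate of absolute value at most $2\tau_l$ moves to absolute value at most $3\tau_l/2=2\tau_{l+1}$. A coordinate $u>2\tau_l$ moves to a value $u'>0$ with
$$S_{2\tau_{l+1}}(u')=\big(u-2\tau_l-\tau_l(1/2+q_j)\big)_+.$$
Negative coordinates are symmetric. Restoring the omitted part, we get
$$S_{2\tau_{l+1}}(\theta^{[l+1]})=S_{t_l}\big(S_{2\tau_l}(\theta^{[l]})\big)+e_l,\qquad t_l\in[0,\tau_l]^d,\quad|e_l|\le\tau_l|S_{1/2}(G^{[l]})|.$$
By (8), $|S_{1/2}(G)_j|\le(|G_j'|-1/4)_+\le\min\{|G_j'|,|G_j'|^2\}$. Thus $\|e_l\|+\epsilon\|e_l\|_1\le C\tau_l/\epsilon$.

Soft thresholds add under composition and are coordinatewise $1$-Lipschitz, so the errors add. Moreover, $\theta^{[l]}$ is within $2\tau_l$ of $S_{2\tau_l}(\theta^{[l]})$ in each coordinate, and $2\tau_K\le b\xi^2/d^2$. This proves the first two claims.

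A coordinate can be exceptional only if $|G_j^{[l]}|>1/2$ at some step. By (8), at most $C/\epsilon^2$ coordinates do this at each step.

Under the additional assumptions, for every $l$ and coordinatewise,
$$|\Sigma(\theta^{[l]}-\theta_0)|\le2\kappa b\mathbf 1+v,\qquad v=|\Sigma(\theta-\theta_0)|+\sum_i\tau_i|\Sigma G^{[i]}|.$$
Here $\|v\|\le C(1+\|\theta\|)$. By (2) and $b\le c\epsilon$, every exceptional coordinate has $v_j\ge c\epsilon$, which proves the last claim. ∎

*Proof of Theorem 2.* The sample size ensures $\gamma\le\delta^3$. Let
$$V=\|\Delta\|^2+\delta\eta_0M.$$
Call a coordinate *active* if $|\theta_j|>b_0\xi/d$, and let $k$ be $\epsilon^2$ times the number of active coordinates. Since $J\xi\le1$, the final size $b\xi^2/d^2$ in Lemma 3 is inactive for both depths $b_0$ and $Jb_0$.

**Effect of thresholding.** Suppose that
$$\|\tilde\theta-\theta^*\|^2\le\|\theta^{(0)}-\theta^*\|^2+2.\tag{17}$$
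We verify this by induction at each use below. Let $\bar\theta=S_t(\tilde\theta)$ with $t\in[b/2,4b]^d$. Expanding the square gives
$$\|\tilde\theta-\theta^*\|^2\ge\|\bar\theta-\theta^*\|^2+b\|\bar\theta\|_1-8b\|\theta^*\|_1+\|\tilde\theta-\bar\theta\|^2.$$
For $\theta^{\rm new}=\bar\theta+e$, with $e$ as in Lemma 3 and $b_0\le b\le c\epsilon$, it follows that
$$V^{\rm new}\le\|\tilde\theta-\theta^*\|^2-\|\tilde\theta-\bar\theta\|^2+Cb/\epsilon.\tag{18}$$

**Start of a block.** Let $k_0=\epsilon^2\#\{j:|\theta_j|>Jb_0\}$ before the opening cool-down. Lemma 3 and (18), with $\tilde\theta=\theta$, give
$$V^{\rm new}\le\|\Delta\|^2-J^2\delta^2\eta_0^2k_0+CJ\delta\eta_0,\qquad k^{\rm new}\le k_0+C\Gamma.\tag{19}$$

**One cycle.** Let $g^A=2P_n[\tilde rA]$. With the decomposition (7), the surrogate step is
$$\theta^+=\tilde\theta-\eta g'',\qquad\tilde\theta=\theta-\eta(g'+g^A),\qquad\|\eta g''\|_\infty\le b_0/4.$$
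On active coordinates $|g_j^A|\le2\epsilon\sqrt L$. On inactive coordinates $|A_j|\le2\epsilon|r|/d$, so $|g_j^A|\le4\epsilon L/d$. Since $\eta=\eta_0/\max\{1,L\}$,
$$\|\tilde\theta-\theta\|^2\le C_3\eta_0^2(1+k),$$
and the inactive coordinates contribute at most $C_3\eta_0^2$.

An inactive coordinate can have $|\theta_j^+|>b_0$ only if $|\tilde\theta_j-\theta_j|\ge b_0/2$. By Lemma 3, a cycle therefore increases $k$ by at most $C\delta^{-2}+C\Gamma$. In the case $\Gamma=1$ this uses $g''=0$ and (17). Throughout the block we thus have $k\le k_0+CJ\Gamma\delta^{-2}$. The choice of $\eta_0$ gives
$$\|\tilde\theta-\theta\|^2\le C_3\eta_0^2k_0+C\delta\eta_0.$$

With the attacks frozen, $\theta'\mapsto P_n((x+A)^\top\theta'-y)^2$ is convex. It equals $L$ at $\theta$ and is at most $\widehat R(\theta^*)$ at $\theta^*$. Hence $\langle g+g^A,\Delta\rangle\ge L-\widehat R(\theta^*)$. Also $2\eta|\langle g'',\Delta\rangle|\le4\eta_0\gamma(M+M^*)$. Expanding the square, we obtain
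$$\|\tilde\theta-\theta^*\|^2\le V-\eta_0Q+C_3\eta_0^2k_0+C\delta\eta_0,\qquad Q:=\frac{2(L-\widehat R(\theta^*))}{\max\{1,L\}}+\frac{\delta M}2.\tag{20}$$
Because $\|\theta^+-\tilde\theta\|_\infty\le b_0/4$, thresholding $\theta^+$ at levels in $[b_0,3b_0]$ equals thresholding $\tilde\theta$ at levels in $[b_0/2,4b_0]$. By (18), the right side of (20), with a larger $C$, also bounds $V$ at the end of the cycle.

**Summing over cycles.** Choose $J\ge C_3\delta^{-2}$. Let $\widetilde V$ be $V$ plus $C_3\eta_0^2k_0$ times the number of cycles left in the block. By (19), after the opening cool-down $\widetilde V$ is at most the previous $\|\Delta\|^2$ plus $CJ\delta\eta_0$. Each cycle changes $\widetilde V$ by at most $-\eta_0Q+C\delta\eta_0$.

Take $C_4$ large. As long as $Q>C_4\delta$, each cycle decreases $\widetilde V$, and each complete block decreases $\|\Delta\|^2$ by at least $J\delta\eta_0$. Since $J\delta\eta_0\le\delta^4$, we have $\widetilde V\le\|\theta^{(0)}-\theta^*\|^2+1$ during this period. Together with (20), this closes the induction for (17).

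Consequently, one of the first $C/(\delta\eta_0)\le C\Gamma\delta^{-6}$ cycles starts with $Q\le C_4\delta$. Stop at the first such cycle. The inequality $Q\le C_4\delta$ forces $L\le C$, and then (6) gives
$$L+\delta M/4\le R^*+C\delta.\tag{21}$$

**The last cool-down.** From here on, the risk bound uses only (21). That inequality gives $M\le m_0:=4(R^*+1)/\delta$. Since $P_nr^2\le L$, (5) gives $\rho\le C$.

Few residuals are small. Indeed, $\phi(u)=\min\{1,(2-|u|/\delta)_+\}$ is $1/\delta$-Lipschitz, and $\mathbb E\phi(r)\le C\delta$. Symmetrization, Rademacher contraction and the bounded differences inequality give, with probability at least $1-1/d$,
$$\sup_{M\le m_0}P_n\mathbf 1\{|r|<\delta\}\le C\delta+\frac{Cm_0}{\delta\epsilon}\sqrt{\frac{\log d}n}\le C\delta.$$

Let $b=\delta^2\epsilon$ and $M'=\epsilon\|S_b(\theta)\|_1$. For $u\ge0$ we have $u\psi(u/b)\ge(u-b)_+$. If $|r|\ge\delta$, then $\xi/(2|r|)\le b$, so $|\tilde r|\ge|r|+M'$. Therefore
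$$L\ge\widehat F(\theta,M')-C\delta(\delta+M')^2.$$
Since $\widehat F(\theta,M')\ge M'^2$, we get $M'\le C$. Then (6) gives $F(\theta,M')\le L+C\delta$.

By Lemma 3, the output satisfies $\epsilon\|\theta^{(T)}\|_1\le M'+C\delta^2$ and
$$\|\theta^{(T)}-\theta\|\le\sqrt{3b\|\theta\|_1}+C\delta^2\le C\delta(1+\sqrt M).$$
The function $F$ is increasing in its second argument and Lipschitz on bounded sets. Hence, by (21),
$$R(\theta^{(T)})\le L+C\delta(1+\sqrt M)\le R^*+C\delta+\delta\big(C\sqrt M-M/4\big)\le R^*+C\delta.$$

The number of steps is at most $C\delta^{-6}\Gamma K$. Finally, $M\le\sqrt D\|\theta\|$, so (17) and Lemma 3 give $M\le C\sqrt D+C\delta^2D\le c_*D$ along the whole run. ∎

## D Proof for the exact-attack schedule

*Proof of Theorem 5.* The sample size ensures $\gamma\le\delta$. The idea is to measure the distance to a small cube around $\theta^*$, which ignores the oscillation of coordinates near zero.

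**One stage.** Fix $\beta\in[\sqrt\delta,1]$ and use $\eta=c'\beta/D$, where $c'$ is a small constant. Put
$$\tau=\eta\epsilon p^*,\qquad q=g-g^*+\epsilon(p-p^*)z.$$
Then (1) reads $\Delta^+=\Delta-\tau(z-z^*)-\eta q$.

The pair $(g,p)$ is a subgradient of $\widehat F$ at $(\theta,M)$. By convexity, (6) and (3),
$$\langle g-g^*,\Delta\rangle+(p-p^*)\mu\ge cH^2-C\gamma.\tag{22}$$
By (5), $|p-p^*|\le C(H+\gamma)$. By (7), $\|g-g^*\|\le C(1+\gamma\sqrt D)(1+H)$. Since $\gamma\le\beta^2$ and $\beta\sqrt D\ge1$,
$$\|q\|\le C\sqrt D(H+\beta).\tag{23}$$

Define
$$u=S_{2\tau}(\Delta),\qquad u'=S_{2\tau}\big(\Delta-\tau(z-z^*)\big),\qquad\widetilde B=\sum_j|u_j'|\,|z_j-z_j^*|.$$
We have $(z_j-z_j^*)\Delta_j\ge0$ and $|z_j-z_j^*|\le2$. So whenever $u_j'\ne0$, we have $|u_j|=|u_j'|+\tau|z_j-z_j^*|$. It follows that
$$\|u'\|^2\le\|u\|^2-2\tau\widetilde B,\qquad\|u'-\Delta\|_\infty\le4\tau.$$
The norm $\|u^+\|$ is the distance from $\Delta^+$ to $[-2\tau,2\tau]^d$, so $\|u^+\|\le\|u'-\eta q\|$. Thus
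$$\|u^+\|^2\le\|u\|^2-2\tau\widetilde B-2\eta\langle q,\Delta\rangle+8\eta\tau\sqrt d\,\|q\|+\eta^2\|q\|^2.\tag{24}$$

Next, $\epsilon\langle z,\Delta\rangle=\mu+\epsilon B'$, where
$$0\le B':=\langle z^*-z,\theta^*\rangle\le\langle z-z^*,\Delta\rangle\le\widetilde B+8\tau d.$$
Split $B'$ into a part in $[0,\widetilde B]$ and a part in $[0,8\tau d]$. Since $\min\{p,p^*\}\ge c$, (22) yields
$$\langle q,\Delta\rangle\ge cH^2-C\gamma-(p^*-c)\epsilon\widetilde B-C\eta D(H+\beta).$$
Insert this and (23) into (24), and use $\eta D=c'\beta$. For small $c'$ we obtain
$$\|u^+\|^2\le\|u\|^2-c\eta(H^2+\epsilon\widetilde B)+C\eta\beta^2.$$

End the stage at the first iterate with $H^2+\epsilon\widetilde B\le C_5\beta^2$, where $C_5$ is large. Every earlier step decreases $\|u\|^2$ by at least $\eta\beta^2$. A stage that starts with $\|\Delta\|\le C\beta$ therefore lasts at most $C/\eta\le CD/\beta$ steps.

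Start from a value $\beta\in(1/2,1]$ of the form $2^i\sqrt\delta$, and halve it after each stage, the last stage having $\beta=\sqrt\delta$. Each stage supplies the starting condition of the next. The total number of steps is at most $CD/\sqrt\delta$.

**The last decrease of the learning rate.** At the end of the last stage let $\theta'=S_{4\tau}(\theta)$. If $z_j\ne z_j^*$, then $\theta_j\theta_j^*\le0$, so $|\theta_j|\le|\Delta_j|\le|u_j'|+4\tau$. Hence $B(\theta')\le\widetilde B$. Also $H(\theta')\le H(\theta)+C\tau\epsilon d\le C\sqrt\delta$. By (3) and (6),
$$\widehat R(\theta')\le R^*+C\delta,\qquad\text{while}\qquad\|\theta-\theta'\|^2\le16\tau^2d\le C\delta/D.$$

Now take $\lceil1/\delta\rceil$ steps with $\eta=c'\delta/D$. By (7), $\|g+\epsilon pz\|^2\le CD\widehat R(\theta)$. Convexity gives
$$\|\theta^+-\theta'\|^2\le\|\theta-\theta'\|^2-2\eta\big(\widehat R(\theta)-\widehat R(\theta')\big)+C\eta\delta\,\widehat R(\theta).$$
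Summing shows that one of these iterates has $\widehat R\le R^*+C\delta$. Stop there. By (6), it also has $R\le R^*+C\delta$. Since $1/\delta\le D$, the total length is at most $CD/\sqrt\delta$.

Within each stage $\|u\|$ decreases, and in the last phase $\|\theta-\theta'\|^2$ grows by at most $C\eta$ per step. So $\|\theta\|\le C$ throughout, and $M\le C\sqrt D\le c_*D$. The run is stable. ∎
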